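# The Student as Its Own Teacher: Relative Oracle Inequalities and Local Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Dziugaite and Roy (2025) show that a network drawn from a Gibbs posterior competes with every small "teacher" network. We ask what happens if the teacher may call the trained student as a subroutine and is charged only for the layers it adds. We prove that the student still competes. The proof compares the probabilities with which Gibbs sampling returns two given classifiers, and applies to every prior and temperature. For the uniform prior on sufficiently deep and wide gated residual ReLU networks, we obtain an oracle inequality on every subpopulation that a small network can recognize. Its penalty does not involve the rest of the data. For noiseless labels, it follows that each such subpopulation obeys its own scaling law, and that a rare task inherits the scaling law of a common task into which a small network translates it. Even a student that memorizes arbitrary labels generalizes on every such subpopulation that has a small exact teacher.

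## 1 INTRODUCTION

A scaling law summarizes a data set by one exponent, although real data mix easy tasks with hard ones and common tasks with rare ones. Does the difficulty of one part of the data slow the learning of another? Can what is learned on one part be reused on another?

Dziugaite and Roy (2025) measure the complexity of data by $\mathcal C(\varepsilon)$, the size of the smallest teacher with excess risk $\varepsilon$. If the Bayes error is zero and $\mathcal C(\varepsilon)=\varepsilon^{-p}$, their oracle inequality bounds the risk of a Gibbs sample by roughly $n^{-1/(p+1)}$. At their fitted value $p=9$, this says nothing about any subpopulation of mass below $n^{-0.1}$, however simple its labels. Each teacher has to explain all of the data from scratch.

In this work, we let the teacher start from the trained student. Such a teacher may rewrite some inputs, leave the others alone, and pass the result to the student. It is as large as the student and depends on the training sample. Nevertheless, we show that the student competes with it, and that the penalty is governed by the size of the rewriting network.

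**Prior Work** Teacher-based bounds for random interpolating networks are due to Buzaglo et al. (2024). They have been extended to noisy labels (Harel et al., 2024), to Gibbs posteriors and deeper students (Dziugaite and Roy, 2025), and to continuous weights (Madhow and Wang, 2026). These results control the overall risk against a fixed teacher.

The closest idea is that of Błasiok et al. (2024). They observe that, at all but a few sizes, a network minimizing the *population* loss cannot be improved by composing it with a small network, and they deduce multicalibration. They do not address sample complexity. Guarantees on many subpopulations at once are the subject of multi-group learning (Rothblum and Yona, 2021; Tosh and Hsu, 2022; Zhang et al., 2026), where optimal rates are now known (Okoroafor, 2026). Those algorithms are built around a given family of groups, whereas we analyze unmodified Gibbs sampling. Competing with modifications of one's own predictor is modeled on swap regret (Blum and Mansour, 2007). Rewriting the inputs of a frozen network is known as reprogramming (Elsayed et al., 2019). Lattimore et al. (2011) prove a related locality property for normalized Solomonoff induction.

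### 1.1 Contributions

- In Section 3, we compare a Gibbs sample with an edited version of itself. The inequality has an optimal leading factor and contains the teacher oracle inequality as a special case.
- In Section 4, we show that a student with $k$ closed layer gates competes with itself preceded by any $k$ layers. We also prove that sufficiently large students leave a constant fraction of their gates closed.
- In Section 5, we define the complexity of a subpopulation relative to the student, and prove our main oracle inequality.
- In Section 6, we derive local scaling laws, transfer between tasks, and generalization alongside memorization.

## 2 PRELIMINARIES

Let $\mathcal X=\{0,\dots,2^B-1\}^{d_0}$ and let $D$ be a distribution on $\mathcal X\times\{0,1\}$. Write $r(h)$ for the error probability of a classifier $h$. For a set $G\subseteq\mathcal X$ of mass $D(G)>0$, write $r(h\mid G)$ for the error probability given $G$. We write $\mu[f]$ for the integral of $f$ under $\mu$.

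Let $m_S(h)$ be the number of mistakes of $h$ on a sample $S$. For a prior $\pi$ on a finite parameter space, the Gibbs posterior is
$$\rho(S)(\theta)=\pi(\theta)e^{-\tau m_S(h_\theta)}/Z(S),\qquad Z(S)=\pi\big[e^{-\tau m_S(h_\theta)}\big].$$
Its inverse temperature, in the usual normalization, is $\beta=n\tau$. The case $\tau=\infty$ is the limit, a random empirical risk minimizer, and we set $\infty\cdot0=0$. Probabilities are over $S\sim D^n$ and a single draw $\hat\theta\sim\rho(S)$, and $\hat h=h_{\hat\theta}$.

**Students.** We use the gated residual architecture of Dziugaite and Roy (2025), with $\sigma$ the ReLU. Parameters take the $Q=2M+1\ge3$ values $-M,\dots,M$. A layer of width $d$ is a map
$$f\mapsto f+\zeta\,\sigma(\alpha\odot Wf+b),\qquad f\in\mathbb R^d.$$
It is *closed* if its scalar gate $\zeta$ is zero, and *open* otherwise. A student consists of $L$ layers followed by a head $f\mapsto\mathbf 1\{\langle w,f\rangle+b>0\}$. Inputs are padded with zeros. Let $\pi_L$ be the uniform prior, $z(\theta)$ the number of closed layers, and $E_g$ the set of parameters computing $g$ on $\mathcal X$.

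**Teachers and translators.** A *program* $\phi$ is a sequence of layers of some width $a$, with $d_0\le a\le d$. Call a coordinate *live* at a layer if it is among the first $d_0$, or is nonzero for some input just before or after that layer. If layer $l$ has $a_l$ live coordinates, the *size* of the program is
$$|\phi|=a^2+d+\sum_l(a_l^2+2d+1).$$
For $k\ge1$ layers, the size is $O(k(a^2+d))$. This is the order of the penalty of Dziugaite and Roy without its term for the student's depth.

Let $p_k(\phi)$ be the probability that $k$ random layers of width $d$ agree on $\mathcal X$ with the $k$-layer program $\phi$. Then
$$p_k(\phi)\ge Q^{-|\phi|}.\tag{1}$$
Indeed, as in Buzaglo et al. (2024), it suffices to match each $\zeta$ and the parameters among live coordinates, and to set $\alpha_i=b_i=0$ elsewhere.

A *teacher* is a program of width at most $d-d_0-3$ followed by a head. Its size is that of the program. A *translator* $\psi$ is a program of width at most $d-d_0-2$ whose first $d_0$ output coordinates always form an input $\psi(x)\in\mathcal X$.

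We assume $d\ge3d_0+5$, and put
$$\kappa=B(d_0^2+d),\qquad \Lambda=\log(2n/\delta).$$
The positive constants $C$ and $c$ depend only on $M$ and may change between occurrences.

## 3 ANALYSIS OF EDITS

In this section the prior $\pi$ is arbitrary. Replacing $h$ by $h'$ repairs some errors and creates others. Define
$$\operatorname{fix}(h,h')=D\{h\text{ errs and }h'\text{ does not}\},\qquad \operatorname{break}(h,h')=\operatorname{fix}(h',h).$$
Their difference is $r(h)-r(h')$.

We first let the sample size be Poisson with mean $n$, keeping $\tau$ fixed. The overall probability of drawing $\theta$ is then $\pi(\theta)v(h_\theta)$, where
$$v(h)=\mathbb E\big[e^{-\tau m_S(h)}/Z(S)\big].$$
The function $v$ may be very complicated, but its ratios obey a simple bound.

**Lemma 3.1.** *For $0<\tau<\infty$ and all classifiers $h,h'$, we have $v(h)\le e^{-\Gamma(h,h')}v(h')$, where*
$$\Gamma(h,h')=n(1-e^{-\tau})\big(\operatorname{fix}(h,h')-e^\tau\operatorname{break}(h,h')\big).$$

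*Proof.* Put $u(x,y)=e^{-\tau\mathbf 1\{h(x)\ne y\}}$, and define $u'$ from $h'$ in the same way. Let $\Phi(u)$ be the mean of $1/Z$ under a Poisson process of intensity $nuD$. Exponential tilting of the independent Poisson counts gives
$$v(h)=e^{-nD[1-u]}\,\Phi(u).$$

Adding one example multiplies $1/Z$ by a factor in $[1,e^\tau]$. A process of intensity $nuD$ is the union of independent processes of intensities $n(u\wedge u')D$ and $n(u-u')_+D$. The Poisson moment generating function therefore gives
$$\Phi(u)\le\Phi(u\wedge u')\,e^{n(e^\tau-1)D[(u-u')_+]}.$$
Also $\Phi(u\wedge u')\le\Phi(u')$, since adding examples cannot decrease $1/Z$. Hence
$$\log\frac{v(h)}{v(h')}\le ne^\tau D[(u-u')_+]-nD[(u'-u)_+]=-\Gamma(h,h').\qquad\square$$

**Definition 3.2.** An *edit* $T$ assigns a classifier $T\theta$ to every parameter $\theta$. A function $P$ with values in $(-\infty,\infty]$ is a *price* for $T$ if, for every nonnegative function $\Psi$ on classifiers,
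$$\pi\big[e^{-P(\theta)}\Psi(T\theta)\big]\le\pi\big[\Psi(h_\theta)\big].$$

**Theorem 3.3.** *Let $T$ have price $P$ and let $\tau\in(0,\infty]$. With probability at least $1-\delta$,*
$$\operatorname{fix}(\hat h,T\hat\theta)\le e^\tau\operatorname{break}(\hat h,T\hat\theta)+\frac{P(\hat\theta)+\log(e\sqrt n/\delta)}{n(1-e^{-\tau})}.$$

*Proof.* Let $\tau<\infty$. With a Poisson sample size, Lemma 3.1 gives
$$\mathbb E\,e^{\Gamma(\hat h,T\hat\theta)-P(\hat\theta)}\le\pi\big[e^{-P(\theta)}v(T\theta)\big]\le\pi[v(h_\theta)]=1.$$
The sample size equals $n$ with probability at least $1/(e\sqrt n)$. So the same expectation under $D^n$ is at most $e\sqrt n$, and Markov's inequality applies. For $\tau=\infty$, restrict the expectation to parameters with $\operatorname{break}(h_\theta,T\theta)=0$, and take the limit before applying Markov's inequality. $\square$

The edit that discards the student and returns a teacher $g$ has price $\log(1/\pi(E_g))$. Since $\operatorname{break}(\hat h,g)\le r(g)$, we obtain
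$$r(\hat h)\le e^\tau r(g)+\frac{\log(1/\pi(E_g))+\log(e\sqrt n/\delta)}{n(1-e^{-\tau})}.\tag{2}$$
Optimizing $\tau$ recovers Theorem 5.2 of Dziugaite and Roy (2025), up to logarithms. Edits that keep the student can be much cheaper. Under $\pi_L$, overwriting $k$ given parameters with given values has price $k\log Q$.

For small $\tau$, Gibbs sampling is differentially private (McSherry and Talwar, 2007). The generalization guarantees of privacy (Dwork et al., 2015; Feldman and Steinke, 2017) offer another route to inequalities of this kind, and Zhang et al. (2026) use privacy in multi-group learning. The direct proof above covers $\tau=\infty$, and its factor $e^\tau$ is optimal (Appendix A).

## 4 CLOSED GATES AND PREPENDED LAYERS

From now on, $\pi=\pi_L$.

### 4.1 The price of prepending a program

Closed layers can be deleted without changing the student's function. The room they leave can hold new layers at the front.

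**Theorem 4.1.** *Let $\tau\in(0,\infty]$. With probability at least $1-\delta$, every program $\phi$ with $1\le k\le z(\hat\theta)$ layers satisfies*
$$\operatorname{fix}(\hat h,\hat h\circ\phi)\le e^\tau\operatorname{break}(\hat h,\hat h\circ\phi)+\frac{2|\phi|\log Q+k\log\frac{2eL}{Qz(\hat\theta)}+\log\frac{e\sqrt n}{\delta}}{n(1-e^{-\tau})}.$$

*Proof.* Fix $\phi$ and $\Psi\ge0$. Any given $k$ layers are all closed with probability $Q^{-k}$, independently of the rest of the network. Summing over these sets of layers,
$$\pi_L\left[\binom{z(\theta)}k\Psi(h_\theta\circ\phi)\right]=\binom LkQ^{-k}\,\pi_{L-k}\big[\Psi(h_\theta\circ\phi)\big].$$
Restricting to students whose first $k$ layers compute $\phi$ gives
$$p_k(\phi)\,\pi_{L-k}\big[\Psi(h_\theta\circ\phi)\big]\le\pi_L[\Psi(h_\theta)].$$
So the edit $T\theta=h_\theta\circ\phi$ has price
$$P(\theta)=\log\frac{\binom Lk}{\binom{z(\theta)}kQ^kp_k(\phi)}.$$
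For $z\ge k$, we have $\binom Lk/\binom zk\le(eL/z)^k$.

For each $k$, the numbers $p_k(\phi)$ sum to at most one over distinct maps $\phi:\mathcal X\to\mathbb R^d$. Apply Theorem 3.3 to each such map with failure probability $\delta2^{-k}p_k(\phi)$, and use (1). $\square$

Because the bound is simultaneous, $\phi$ may be chosen after seeing $\hat h$ and $D$.

### 4.2 Large students leave gates closed

Under the prior, Chernoff's bound gives
$$\pi_L\{z<L/(2Q)\}\le e^{-L/(8Q)}.\tag{3}$$
To transfer this estimate to the posterior, we need a teacher whose prior mass decays more slowly in $L$. The embedding of Dziugaite and Roy closes every surplus layer, at a cost of $\log Q$ each, which is too much. In a wide student, the teacher's output bit can instead be carried through open random layers.

**Theorem 4.2.** *For every $\eta>0$ there is $d_1(M,\eta)$ such that, if $d\ge d_1$, every teacher $g$ with $|g|\le L$ satisfies*
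$$-\log\pi_L(E_g)\le C(|g|+d\log d)+\eta L.$$

The proof is in Appendix C. **In the rest of the main text, we fix $0<\eta\le1/(16Q)$ and assume $d\ge d_1(M,\eta)$.**

**Corollary 4.3.** *Fix a sample $S$, and let $m_{\min}$ be the least number of mistakes made on $S$ by any classifier. For $\tau\in(0,\infty]$ and every teacher $g$ with $|g|\le L$,*
$$\rho(S)\Big\{z<\frac L{2Q}\Big\}\le\exp\Big(\tau\big(m_S(g)-m_{\min}\big)+C(|g|+d\log d)-\frac L{16Q}\Big).$$

*Proof.* By (3), the event has unnormalized mass at most $e^{-\tau m_{\min}-L/(8Q)}$. Divide by $Z(S)\ge\pi_L(E_g)e^{-\tau m_S(g)}$ and apply Theorem 4.2. The case $\tau=\infty$ follows by taking a limit. $\square$

## 5 THE SIZE OF TRANSLATORS AS A MEASURE OF RELATIVE COMPLEXITY

A teacher $\gamma$ *recognizes* the subpopulation $G=\{\gamma=1\}$. We measure the difficulty of $G$ with and without help from a classifier $h$.

**Definition 5.1.** With the convention $\min\emptyset=\infty$, let
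$$\mathcal C_G(\varepsilon)=\min\{|g|:\ g\text{ a teacher},\ r(g\mid G)\le\varepsilon\},$$
$$\mathcal C_G(\varepsilon\mid h)=\min\{|\psi|:\ \psi\text{ a translator},\ r(h\circ\psi\mid G)\le\varepsilon\}.$$

When the Bayes error is zero, $\mathcal C_{\mathcal X}$ is the data complexity of Dziugaite and Roy for our measure of size. The following constructions are given in Appendix B.

**Lemma 5.2.**

*(a) For every teacher $g$ and $x_0,x_1\in\mathcal X$, a translator of size at most $C(|g|+\kappa)$ maps each $x$ to $x_{g(x)}$.*

*(b) For every teacher $\gamma$ and translator $\psi$, a program of size at most $C(|\gamma|+|\psi|+\kappa)$ maps $x$ to $\psi(x)$ if $\gamma(x)=1$, and to $x$ otherwise. Its remaining output coordinates are zero.*

*(c) The indicator of any set of at most $n$ inputs is computed by a teacher of size at most $Cn\kappa$.*

Suppose $h$ is not constant on $\mathcal X$, and choose inputs with $h(x_0)=0$ and $h(x_1)=1$. The translator in (a) then satisfies $h\circ\psi=g$. Therefore
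$$\mathcal C_G(\varepsilon\mid h)\le C\big(\mathcal C_G(\varepsilon)+\kappa\big).\tag{4}$$
The left side can be much smaller, because the translator may use whatever $h$ already computes.

**Theorem 5.3.** *Let $0<\tau\le1$. Suppose that some teacher $g_0$ satisfies*
$$L\ge C\big(\beta r(g_0)+|g_0|+d\log d+\Lambda\big).\tag{5}$$
*Then, with probability at least $1-\delta$, every subpopulation $G$ and every recognizer $\gamma$ of $G$ satisfy*
$$r(\hat h\mid G)\le\inf_{\varepsilon\ge0}\left\{e^\tau\varepsilon+C\,\frac{\mathcal C_G(\varepsilon\mid\hat h)+|\gamma|+\kappa+\Lambda}{\beta D(G)}\right\},\tag{6}$$
*and, on the same event,*
$$r(\hat h)\le e^\tau r(g_0)+\frac{C(|g_0|+d\log d+\Lambda)+2\eta L}{\beta}.\tag{7}$$

The difficulty of the whole data set determines, through (5), how deep the student must be. Neither that difficulty nor the depth is charged in (6).

*Proof.* We intersect three events, each of probability at least $1-\delta/3$. Note that $n(1-e^{-\tau})\ge\beta/2$.

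The first event is (7), which follows from (2) and Theorem 4.2. By (5), it implies
$$r(\hat h)\le CL/\beta.\tag{8}$$

The second event is $z(\hat\theta)\ge L/(2Q)$. Since $\mathbb Ee^{m_S(g_0)}\le e^{2nr(g_0)}$, we have $\tau m_S(g_0)\le2\beta r(g_0)+\log(6/\delta)$ except with probability $\delta/6$. On such samples, Corollary 4.3 and (5) bound the posterior probability of $z<L/(2Q)$ by $\delta/6$.

The third event is the conclusion of Theorem 4.1, with $\delta/3$ in place of $\delta$.

Now fix $\gamma$ and a translator $\psi$. Let $\phi$ be the program of Lemma 5.2(b), with $k$ layers. The classifiers $\hat h$ and $\hat h\circ\phi$ agree off $G$. For this pair, therefore,
$$\operatorname{fix}-\operatorname{break}=D(G)\big(r(\hat h\mid G)-r(\hat h\circ\psi\mid G)\big),\qquad\operatorname{break}\le D(G)\,r(\hat h\circ\psi\mid G).$$
If $k\le L/(2Q)$, Theorem 4.1 applies, and its term $k\log(2eL/(Qz))$ is at most $k\log(4e)\le C|\phi|$. Thus
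$$r(\hat h\mid G)\le e^\tau r(\hat h\circ\psi\mid G)+C\,\frac{|\phi|+\Lambda}{\beta D(G)}.$$
If $k>L/(2Q)$, then $L\le2Q|\phi|$, and the same inequality follows from (8). Bound $|\phi|$ by Lemma 5.2(b) and minimize over $\psi$. $\square$

## 6 LOCAL SCALING LAWS

Write $n_G=nD(G)$ for the expected number of examples in $G$.

### 6.1 Subpopulations and transfer

Suppose $\mathcal C_{\mathcal X}(\varepsilon)\le A\varepsilon^{-p}$ for $\varepsilon\in(0,1]$, and let $n\ge A$. Take $\beta=n$ and
$$L\ge C\big(n(A/n)^{1/(p+1)}+d\log d+\Lambda\big).$$
Then (5) holds. At the smallest such depth, (8) is the global scaling law with exponent $1/(p+1)$. Assume also that the bound $CL/n$ in (8) is below the probability of the rarer label. On the event of Theorem 5.3, $\hat h$ is then not constant.

**Corollary 6.1.** *In this setting, with probability at least $1-\delta$, the following hold for all $G$ and all recognizers $\gamma$ of $G$.*

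*(a) If $\mathcal C_G(\varepsilon)\le A_G\varepsilon^{-p_G}$ for $\varepsilon\in(0,1]$, with $p_G\ge0$, then*
$$r(\hat h\mid G)\le C\left(\frac{A_G}{n_G}\right)^{1/(p_G+1)}+C\,\frac{|\gamma|+\kappa+\Lambda}{n_G}.$$

*(b) If $\psi$ is a translator and the law of $(\psi(X),Y)$ given $X\in G$ is at most $K$ times $D$, then*
$$r(\hat h\mid G)\le eK\,r(\hat h)+C\,\frac{|\psi|+|\gamma|+\kappa+\Lambda}{n_G}.$$

*Proof.* Part (a) is trivial if $n_G<A_G$. Otherwise, combine (4) and (6) at $\varepsilon=(A_G/n_G)^{1/(p_G+1)}$. For (b), use $r(\hat h\circ\psi\mid G)\le Kr(\hat h)$ in (6). $\square$

Part (a) gives the exponent that the teacher oracle inequality would give for a student trained on $G$ alone. Part (b) can be far stronger.

For illustration, take $p=9$, suppress logarithms, and treat $d$, $\kappa$, $A$ and the sizes of the small networks as constants. The global bound is $n^{-0.1}$.

- A subpopulation of mass $n^{-0.5}$ with a small exact teacher has conditional risk at most about $n^{-0.5}$.
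- Suppose a subpopulation of mass $n^{-0.9}$ is a marked copy of the main task with its input coordinates permuted. It supplies about $n^{0.1}$ examples, from which (a) gives only $n^{-0.01}$. Part (b) gives $n^{-0.1}$, the same bound as on the main task.

The sampler is told neither the subpopulations nor the permutation.

### 6.2 Generalization alongside memorization

The next result allows the labels outside $G$ to be pure noise. The student is large enough to fit them, and it does.

**Theorem 6.2.** *Let $\tau=\infty$ and $L\ge C(n\kappa+d\log d+\Lambda)$. For every $D$, with probability at least $1-\delta$,*
$$r(\hat h\mid G)\le C\,\frac{|g|+|\gamma|+\kappa+\Lambda}{n_G}$$
*for all $G$, all recognizers $\gamma$ of $G$, and all teachers $g$ with $r(g\mid G)=0$.*

*Proof.* By Lemma 5.2(c), a teacher of size at most $Cn\kappa$ outputs a majority label at every sampled input. It makes $m_{\min}$ mistakes. Corollary 4.3 therefore gives $z(\hat\theta)\ge L/(2Q)\ge n$ except with probability $\delta/3$. We also assume the conclusion of Theorem 4.1, with failure probability $\delta/3$.

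Suppose $\hat h$ is not constant. Lemma 5.2(a,b) gives a program $\phi$ of size at most $C(|g|+|\gamma|+\kappa)$ such that $\hat h\circ\phi$ equals $g$ on $G$ and $\hat h$ elsewhere. For this edit, $\operatorname{break}=0$ and $\operatorname{fix}=D(G)r(\hat h\mid G)$. If $\phi$ has at most $n$ layers, Theorem 4.1 proves the claim. Otherwise the claimed bound exceeds one.

Suppose instead that $\hat h$ is the constant $y$. Let $H_y$ be the set of inputs whose label is almost surely $1-y$. Since $\hat h$ makes $m_{\min}$ mistakes, the sample misses $H_y$. Except with probability $\delta/6$ for each $y$, this implies $D(H_y)\le\log(6/\delta)/n$. Almost surely, every error of $\hat h$ on $G$ lies in $H_y$. $\square$

## 7 DISCUSSION AND LIMITATIONS

In the bounds of Dziugaite and Roy, surplus layers are purely a cost. Here they also provide a guarantee: a student with unused layers has already captured, up to the factor $e^\tau$ and the stated penalty, every improvement that those layers could make at its input. The number of closed gates can be read from the sampled network. This may be relevant to the observation that trained models contain removable layers (Gromov et al., 2025), although we prove nothing about gradient descent or efficient sampling.

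Theorems 3.3 and 4.1 have explicit constants and need no large-width assumption. The later results use integer weights, inputs of finite precision, and a width threshold $d_1$ that we have not estimated. Because $\mathcal X$ is finite, the scaling laws are to be read as finite-sample bounds, with the precision entering through $\kappa$.

With noisy labels and a nonconstant student, (4) and (6) at $\tau=\varepsilon$ give excess risk $O(\varepsilon)$ relative to a teacher $g$ on $G$ once $n_G\ge(|g|+|\gamma|+\kappa+\Lambda)/\varepsilon^2$. The best temperature in this bound depends on $G$. We do not claim that one temperature attains the best exponent on all noisy subpopulations.

## A FREQUENTLY ASKED QUESTIONS

**Q: Do the local bounds follow from small teachers having large prior mass?**

No. Let inputs be uniform, with $|\mathcal X|\ge n^3$ and $B\ge3$. Let $G$ consist of the inputs whose first coordinate is below $2^{B-3}$. Label $G$ by zero, and fix the other labels by independent fair coin flips. Let $h^\dagger$ be correct off $G$ and wrong on $G$. The prior $\frac12\pi_L+\frac12\delta_{h^\dagger}$ preserves every teacher's mass up to a factor of two.

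Take $\tau=1$. With probability tending to one, the sampled inputs are distinct and $(1/8+o(1))n$ of them lie in $G$. Averaged over the coin flips, the networks then contribute at most
$$\big((1+e^{-1})/2\big)^{(7/8+o(1))n}\le e^{-0.3n}$$
to $Z(S)$, while $h^\dagger$ contributes $e^{-(1/8+o(1))n}$. So the draw is $h^\dagger$ with probability tending to one, and its risk on $G$ is one.

**Q: Can the factor $e^\tau$ in Theorem 3.3 be lowered?**

No. The following example is in the style of Grünwald and Langford (2007). Fix $0<a<e^\tau$. Take uniform inputs on $2n^3$ points with deterministic labels, and let $h_0$ err on a set $H$ containing half of them. Give $h_0$ half of the prior mass. For the other half, flip the values of $h_0$ independently, with probability $b$ on $H$ and $ab$ elsewhere.

For small fixed $b>0$,
$$\big(1+b(e^\tau-1)\big)\big(1-ab(1-e^{-\tau})\big)>1.$$
With probability tending to one, the sampled inputs are distinct and a fraction $1/2+o(1)$ lie in $H$. The second half of the prior then dominates the posterior. Its flips at unsampled inputs retain their prior law. Hence $\operatorname{fix}(\hat h,h_0)\to ab/2$ and $\operatorname{break}(\hat h,h_0)\to b/2$ in probability. The edit returning $h_0$ has price $\log2$, so the factor must be at least $a$.

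**Q: Is a lower bound on the student's size necessary?**

Yes. If $|\mathcal X|\ge CLd^2$, Hoeffding's inequality and a union bound give a labeling on which every student errs on at least a quarter of $\mathcal X$. Each singleton has a small recognizer and a constant exact teacher. Under uniform inputs, the conclusion of Theorem 6.2 therefore fails for this fixed $L$ as $n\to\infty$.

## B PROOF OF LEMMA 5.2

We write $f_i\mathrel{+}=\sigma(\cdot)$ or $f_i\mathrel{-}=\sigma(\cdot)$ for an update made by one layer. Updates with the same sign can run in parallel, and other coordinates are preserved by setting $\alpha_i=b_i=0$. All values are integers. We use four operations.

- *Copy* $x_i\ge0$ into a zero coordinate: $f_i\mathrel{+}=\sigma(x_i)$.
- *Erase* a coordinate: $f_i\mathrel{-}=\sigma(f_i)$, then $f_i\mathrel{+}=\sigma(-f_i)$.
- *Read* a head into a zero coordinate $s$: first $s\mathrel{+}=\sigma(\langle w,f\rangle+b)$, then $s\mathrel{-}=\sigma(s-1)$.
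- *Append* a binary digit $y$ to $f_i\ge0$: $f_i\mathrel{+}=\sigma(f_i+y)$. Here $y$ may be $0$, $1$, $s$ or $1-s$, for a stored bit $s$.

**(a)** Run $g$, read its head into a new coordinate $s$, and erase the others. In $B$ further layers, append the digits of $x_s$ to the first $d_0$ coordinates. These last layers have at most $d_0+1$ live coordinates, so they cost $O(\kappa)$.

**(b)** Keep $x$ in the first $d_0$ coordinates, and use two flags $s,t$ and a scratch block $f$. Copy $x$ into $f$, run $\gamma$ there, read its head into $s$, and erase $f$. Append the digit $1-s$ and then $B$ zeros to $t$, so that $t=2^B(1-s)$. Copy $x$ into $f$ again and run $\psi$ there. Next apply, for $i\le d_0$,
$$x_i\mathrel{-}=\sigma(x_i-t),\qquad\text{then}\qquad x_i\mathrel{+}=\sigma(f_i-t).$$
If $s=1$, these updates replace $x$ by $\psi(x)$. If $s=0$, both vanish. Finally erase $f$, $s$ and $t$.

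The extra $d_0+2$ coordinates increase the cost of running $\gamma$ and $\psi$ by at most a constant factor. Building $t$ costs $O(\kappa)$, and there are $O(1)$ other layers.

**(c)** Use a scratch block $f$ of width $d_0$ and two flags $s,t$. For each $x^*$ in the set, write $x^*$ into $f$ by appending digits, and apply $f_i\mathrel{-}=\sigma(x_i)$. Then apply, in order,
$$s\mathrel{+}=\sigma\Big(-\sum_if_i\Big),\qquad f_i\mathrel{+}=\sigma(-f_i),\qquad s\mathrel{+}=\sigma\Big(\sum_if_i\Big).$$
Now $s=0$ exactly when $x^*-x$ has a nonnegative sum and no positive entry, that is, when $x=x^*$. Apply $t\mathrel{+}=\sigma(1-s)$ and erase $f$ and $s$. Each $x^*$ costs $O(\kappa)$, and the head tests whether $t>0$. $\square$

## C PROOF OF THEOREM 4.2

Run $g$, read its head into a spare coordinate, and erase the others. This program has at most $|g|\le L$ layers and size $O(|g|)$. It maps $x$ to $g(x)\mathbf e$, where $\mathbf e$ is a coordinate vector. By (1), it suffices to prove the following lemma. By symmetry, we may take $\mathbf e=(1,0,\dots,0)$.

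**Lemma C.1.** *For $d\ge d_1(M,\eta)$ and every $j\ge0$,*
$$\pi_j\{h_\theta(0)=0,\ h_\theta(\mathbf e)=1\}\ge\exp(-Cd\log d-\eta j).$$

Random ReLU layers tend to shrink the angle between two inputs; see Jakub and Nica (2024) for Gaussian weights. We store the bit in an angle of order $d^{-3/4}$. At this scale the shrinkage is smaller than the random fluctuations, yet a quantized head can still separate the pair.

Notation in this appendix is local. For a pair $u,v$ at a nonzero acute angle, write
$$p=u/\|u\|,\qquad v=\langle v,p\rangle(p+tq),$$
where $q\perp p$ is a unit vector and $t>0$. Put $t_0=d^{-3/4}$ and $\ell=d^{-1/2}\log d$. Call the pair *regular* if $t\in[t_0/2,6t_0]$ and
$$\|u\|,\ \langle v,p\rangle\ge d^2,\qquad\|p\|_\infty,\ \|q\|_\infty\le\ell.\tag{9}$$
Call it *spread* if
$$\mathbb P\{|\langle\omega,p\rangle|\le d^{-0.7}\}\le d^{-0.6},$$
where $\omega$ is uniform on $\{-M,\dots,M\}^d$. All asymptotic statements below are as $d\to\infty$, uniformly over regular pairs.

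### C.1 One open layer

**Lemma C.2.** *Apply a uniformly random open layer to a regular pair, and use primes for the image.*

*(a) With probability $1-o(1)$, the image satisfies (9) and is spread. Moreover, $t'/t=1+o_P(1)$.*

*(b) If the original pair is spread, then $\sqrt d\log(t'/t)=\xi+o_P(1)$, where $\mathbb E\xi=0$, $\mathbb E\xi^2\ge c$ and $\mathbb E\xi^4\le C$.*

*Proof.* Let $w_i$ be the rows of $W$, and put $X_i=\alpha_i\langle w_i,p\rangle$ and $Y_i=\alpha_i\langle w_i,q\rangle$. These pairs are i.i.d., uniformly sub-Gaussian, and symmetric under a joint sign change. They satisfy $\mathbb EXY=0$ and $\mathbb EX^2=\mathbb EY^2=s$, a positive constant. By the Berry–Esseen theorem,
$$\mathbb P\{\langle w_i,p\rangle\in I\}\le C(|I|+\ell)\quad\text{for every interval }I.\tag{10}$$
Let $\chi_i$ indicate that $X_i>0$, or that $X_i=0<Y_i$. By symmetry, every function $F$ with $F(-x,-y)=F(x,y)$ and $F(0,0)=0$ satisfies
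$$\mathbb E[\chi F(X,Y)]=\tfrac12\mathbb EF(X,Y).\tag{11}$$

*Step 1: expansion.* Define $U$ and $\Delta$ by $u'=\|u\|U$ and $v'=\langle v,p\rangle(U+t\Delta)$. Put $k_i=\mathbf 1\{|X_i|\le t|Y_i|\}$. By (9), the rescaled biases are $O(d^{-2})$, so
$$U_i=p_i+\zeta\chi_iX_i+O(d^{-2}),\qquad\Delta_i=q_i+\zeta\chi_iY_i+O(k_i|Y_i|+d^{-5/4}).$$
Let $R=\sum_ik_i(Y_i^2+|Y_i|)$. Truncating at $|Y_i|=\log d$ gives
$$\mathbb ER\le Cd\log^2d\;\mathbb P\{|\langle\omega,p\rangle|\le t\log d\}+o(1).$$
This is $O(\sqrt d\log^3d)$ by (10). For a spread pair, it is $O(d^{0.4}\log^2d)=o(\sqrt d)$.

Expanding, and using (11) and $\|p\|_1,\|q\|_1\le\sqrt d$, we obtain
$$\begin{aligned}
\|U\|^2&=\zeta^2\sum_i\chi_iX_i^2+2\zeta\sum_i\chi_ip_iX_i+O_P(1),\\
\|\Delta\|^2&=\zeta^2\sum_i\chi_iY_i^2+2\zeta\sum_i\chi_iq_iY_i+O(R)+O_P(1),\\
\langle U,\Delta\rangle&=O_P(\sqrt d)+O(R).
\end{aligned}\tag{12}$$
Both squared norms are therefore $(1+o_P(1))\zeta^2sd/2$. Also $\mu=\langle U,\Delta\rangle/\|U\|^2$ is $O_P(d^{-1/2}\log^3d)$.

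The vectors $p'$ and $q'$ are the normalizations of $U$ and $\Delta-\mu U$. Hence
$$\log\frac{t'}t=\log\frac{\|\Delta-\mu U\|}{(1+t\mu)\|U\|}=\frac12\log\frac{\|\Delta\|^2}{\|U\|^2}+o_P(d^{-1/2}).\tag{13}$$
In particular, $t'/t=1+o_P(1)$. Since $\|U\|_\infty$ and $\|\Delta\|_\infty$ are $O_P(\sqrt{\log d})$, the image satisfies (9) with probability $1-o(1)$.

*Step 2: the image is spread.* Take $\omega$ independent of the layer, and let $J=\{i:\omega_i\ne0,\ X_i>0\}$. When $\|U\|\le C\sqrt d$, the event $|\langle\omega,p'\rangle|\le d^{-0.7}$ implies
$$\Big|\langle\omega,p\rangle+\zeta\sum_{i\in J}\omega_iX_i\Big|\le y,\qquad y=Cd^{-0.2}.\tag{14}$$
By (10) and symmetry, $\mathbb P\{X_i>0\}\ge c$. So $|J|\ge cd$ except with exponentially small probability.

Condition on $\omega$, $\zeta$ and such a set $J$. The variables $X_i$, $i\in J$, are independent and uniformly sub-Gaussian. Each gives mass at most $C(|I|+\ell)$ to any interval $I$, and hence has variance at least $c$.

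Write the expression inside the absolute value in (14) as $S_1+S_2$, where $S_1$ is one term of the sum. The conditional probability of (14) is at most
$$\mathbb P\{|S_1|>\log d\}+\mathbb P\{|S_2|\le\log d+y\}\,\sup_x\mathbb P\{|S_1-x|\le y\}.$$
The first term is smaller than any power of $1/d$. Berry–Esseen bounds the probability involving $S_2$ by $C\ell$, and the supremum is at most $Cy$. So (14) has probability $O(d^{-0.7}\log d)$, jointly over $\omega$ and the layer. By Markov's inequality, the image is spread with probability $1-o(1)$.

*Step 3: fluctuations.* For a spread pair, (12) and (13) give the expansion in (b) with $\xi=\xi_1+\xi_2/\zeta$, where
$$\xi_1=\frac1{s\sqrt d}\sum_i\chi_i(Y_i^2-X_i^2),\qquad\xi_2=\frac2{s\sqrt d}\sum_i\chi_i(q_iY_i-p_iX_i).$$
The gate $\zeta$ is symmetric and independent of $(\xi_1,\xi_2)$. Together with (11), this gives $\mathbb E\xi=0$ and
$$\mathbb E\xi^2\ge\mathbb E\xi_1^2=\frac{\mathbb E(Y^2-X^2)^2}{2s^2}.$$
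Expanding fourth moments gives $\mathbb E(Y^2-X^2)^2=\mathbb E\alpha_1^4\,\big(4(\mathbb E\omega_1^2)^2+O(\ell^2)\big)\ge c$.

Finally, $\xi_1$ is a normalized sum of centered i.i.d. variables with bounded fourth moments, so $\mathbb E\xi_1^4\le C$. Minkowski's inequality and $\|p\|_1,\|q\|_1\le\sqrt d$ give $\mathbb E\xi_2^4\le C$. $\square$

### C.2 Proof of Lemma C.1

*Maintaining the angle.* Call a pair *good* if it is regular and spread, with $t\in[t_0,5t_0]$. Fix an integer $m$, and apply $m$ independent open layers to a good pair. By Lemma C.2(a), with probability $1-o(1)$ all the resulting pairs are regular and spread. Their final value $t_m$ satisfies $t_m/t=1+o_P(1)$.

Let $\Xi$ be the sum of the $m$ variables $\xi$ supplied by Lemma C.2(b). At any step whose starting pair is not regular and spread, use an independent random sign instead. Then $\sqrt d\log(t_m/t)=\Xi+o_P(1)$.

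The summands are martingale differences. So $\mathbb E\Xi=0$ and $\mathbb E\Xi^2\ge cm$, and Burkholder's inequality gives $\mathbb E\Xi^4\le Cm^2$. By Hölder's inequality,
$$\mathbb E\Xi_+=\mathbb E\Xi_-=\tfrac12\mathbb E|\Xi|\ge c\sqrt m.$$
The Paley–Zygmund inequality now gives $c_1>0$, independent of $m$, such that $\mathbb P\{\Xi\ge c_1\}$ and $\mathbb P\{\Xi\le-c_1\}$ are both at least $2c_1$.

Use the first event if $t\le3t_0$, and the second otherwise. For $d$ large in terms of $m$ and $M$, the pair is then good after the block with probability at least $c_1$. Choose $m$ so that $c_1\ge e^{-\eta m}$.

*Entering.* Choose powers of two $N\in[d^2,2d^2)$ and $N'$ with $N'/N\in[2t_0,4t_0)$. By appending digits, $O(\log d)$ layers acting on two coordinates send $y\mathbf e$ to $(N'y,N,0,\dots,0)$, for $y\in\{0,1\}$. One more layer applies $f_i\mathrel{+}=\sigma(f_2+(-1)^if_1)$ for all $i\ge3$. The images of $0$ and $\mathbf e$ are
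$$u=N(0,1,\dots,1),\qquad v=u+N'(1,0,-1,1,-1,\dots).$$
This pair is regular, with $t=(1+o(1))N'/N$.

Each of these $j_0=O(\log d)$ layers constrains only $\zeta$, $\alpha$, $b$ and two columns of $W$. They therefore occur with probability at least $e^{-Cd\log d}$. The next open layer makes the pair good with probability $1-o(1)$.

*Leaving.* Every regular pair is separated by a head. To see this, note that the polytope
$$\Big\{w\in[-1,1]^d:\ \langle w,p\rangle=-\frac t{4\ell},\quad\langle w,p+tq\rangle=\frac t{4\ell}\Big\}$$
contains $(q-tp/2)/(2\ell)$. At a vertex, all but at most two coordinates are $\pm1$. Setting the exceptional coordinates to zero changes each inner product by at most $4\ell$. This is less than $t/(4\ell)$ for large $d$. The resulting vector, with zero bias, labels $u$ by $0$ and $v$ by $1$. This head has prior probability $Q^{-d-1}$.

*Conclusion.* Let $j\ge j_0$. Use the first $j_0$ layers to enter, and condition on which of the others are open. The open ones, if any, consist of one initial layer, at most $j/m$ blocks, and fewer than $m$ further layers. The initial layer makes the pair good with probability at least $1/2$, and the further layers keep it regular with probability at least $1/2$. The probability in Lemma C.1 is therefore at least
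$$e^{-Cd\log d}\cdot\tfrac14e^{-\eta j}\cdot Q^{-d-1}.$$
If $j<j_0$, close every layer and use the head $\mathbf 1\{f_1>0\}$. This has probability $Q^{-j-d-1}\ge e^{-Cd\log d}$. $\square$
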